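# Square-Root Dimension Sample Complexity for Diffusion Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to train a diffusion model whose smoothed scores can be approximated by ReLU networks with $P$ parameters and depth $D$. Gupta, Parulekar, Price and Xun [GPPX24] showed that, up to logarithmic factors, $d^2PD/\varepsilon^5$ samples suffice for total variation error $\varepsilon$ in dimension $d$. We reduce this to $\sqrt d\,PD/\varepsilon^2$, with no smoothness assumption and with a much larger tolerance for approximation error. The method is score matching followed by DDPM, with the networks interpolated across time. For general hypothesis classes we prove a nearly matching lower bound against all algorithms, including the factor $\sqrt d$. We also show that $dPD/\varepsilon^2$ samples suffice for the unmodified procedure of [GPPX24], and that $PD/\varepsilon^2$ suffice when one time-conditioned network approximates all the scores.

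## 1 Introduction

A diffusion model learns a distribution $q_0$ on $\mathbb R^d$ by learning to undo the forward process
$$dx_t=-x_t\,dt+\sqrt2\,dB_t,\qquad x_0\sim q_0 .\tag{1}$$
The law $q_t$ of $x_t$ is that of $e^{-t}y+\sigma_tz$, where $y\sim q_0$ and $z\sim\mathcal N(0,I_d)$ are independent and $\sigma_t^2=1-e^{-2t}$. Its *score* is $s_t=\nabla\log q_t$.

Fix times $t_0>\dots>t_N>0$ and estimates $\hat s_k$ of $s_{t_k}$. The DDPM sampler [HJA20], in the form analyzed in [CCL+23, GPPX24], solves the reverse SDE with the score frozen on each step. It draws $\hat x_0\sim\mathcal N(0,I_d)$, iterates
$$\hat x_{k+1}=e^{h_k}\hat x_k+2(e^{h_k}-1)\,\hat s_k(\hat x_k)+\sqrt{e^{2h_k}-1}\;\xi_k,\qquad h_k=t_k-t_{k+1},\tag{2}$$
with independent standard Gaussians $\xi_k$, and outputs $\hat x_N$.

Let $m_2^2=\mathbb E\|y\|^2$. Call a distribution **$(\varepsilon,\gamma)$-accurate** if it is within $\varepsilon$ in total variation (TV) of some distribution within $\gamma m_2$ of $q_0$ in 2-Wasserstein distance. Good score estimates are known to give an accurate output [CCL+23, BDDD24, LY25]. Our question concerns the data needed to obtain them.

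> If a function class can approximate the score at each noise level, how many samples from $q_0$ does it take to build an accurate sampler?

**Setting 1.1.** Let $\mathcal F=\mathcal F(D,P,\Theta)$ be the functions computed by a fully connected ReLU architecture of depth $D$ with $P$ parameters in $[-\Theta,\Theta]$, where $\Theta\ge2$. Let $\mathcal H$ be a class of tuples $f=(f_0,\dots,f_{N-1})$ of maps $\mathbb R^d\to\mathbb R^d$. Given i.i.d. samples $y_1,\dots,y_m\sim q_0$, draw independent $z_{ik}\sim\mathcal N(0,I_d)$ and run DDPM with a minimizer of the score matching objective,
$$\hat s\in\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac1m\sum_{i=1}^m\sum_{k<N}\big\|\sigma_{t_k}f_k(e^{-t_k}y_i+\sigma_{t_k}z_{ik})+z_{ik}\big\|^2 .\tag{3}$$
We consider three choices of $\mathcal H$.

- **Separate networks.** Here $\mathcal H=\mathcal F^N$. The objective splits over $k$, and this is exactly the procedure of [GPPX24].
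- **Interpolated networks.** One network of $\mathcal F$ is assigned to each of $K$ *anchor times*. Each $f_k$ is a fixed linear combination of logarithmically many nearby networks, with rescaled input and clipped output. Appendix C gives the definition.
- **One time-conditioned network.** Here $f_k(x)=\phi(x,t_k)$ for a single network $\phi\in\mathcal F$ with $d+1$ inputs.

For separate networks, the main theorem of [GPPX24], in its corrected form, requires
$$m=\widetilde O\Big(\frac{d^2PD}{\varepsilon^5}\log\Theta\,\log^3\frac1\gamma\Big).$$
The later improvements in $d$ or $\varepsilon$ that we know of need further conditions on the scores or on the loss (see Section 2).

Throughout, $\varepsilon,\gamma\in(0,1/2)$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ hides factors polylogarithmic in $d$, $P$, $1/\varepsilon$ and $\log(1/\gamma)$.

### 1.1 Our Results

We use the two assumptions of [GPPX24].

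- **A1.** We have $1/R\le m_2^2\le R$ for a known $R=\operatorname{poly}(d)$. We take $R\ge\max(d,2)$ and write $\Lambda=\log\frac{8R}{\varepsilon\gamma}$.
- **A2.** For each time $t$ that is assigned a network, some $\phi\in\mathcal F$ has $\sigma_t^2\,\mathbb E_{q_t}\|\phi-s_t\|^2\le\alpha$.

Our results hold with $\alpha=c\,\varepsilon^2/\Lambda^2$ for a small constant $c>0$. In [GPPX24], $\alpha$ must be below $\varepsilon^7/d^2$.

**Theorem 1.2 (Main Theorem).** *There is a schedule with $N=O(d\Lambda^2/\varepsilon)$ steps and $K=\widetilde O(\sqrt d\log\frac1\gamma)$ anchor times such that, under A1 and A2, interpolated networks trained on*
$$m\ge\widetilde O\Big(\frac{\sqrt d\,PD}{\varepsilon^2}\log\Theta\,\log\frac1\gamma\Big)$$
*samples give an $(\varepsilon,\gamma)$-accurate DDPM output with probability at least $0.99$.*

*The same holds when $\mathcal F$ is replaced by arbitrary finite classes $\mathcal F_t$, with $\max_t\log(2|\mathcal F_t|)$ in place of $PD\log\Theta$.*

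This saves a factor of $d^{3/2}/\varepsilon^3$. The same tools handle the other two classes.

**Theorem 1.3.** *Under A1 and with the same schedule, the output is $(\varepsilon,\gamma)$-accurate with probability at least $0.99$ in each of the following cases.*

1. *Separate networks are used, A2 holds, and $m\ge\widetilde O\big(\frac{dPD}{\varepsilon^2}\log\Theta\,\log^2\frac1\gamma\big)$.*
2. *One time-conditioned network is used, a single $\phi\in\mathcal F$ meets the bound in A2 at all times $t_k$ with $k<N$, and $m\ge\widetilde O\big(\frac{PD}{\varepsilon^2}\log\Theta\big)$.*

Part 1 improves the dependence on $d$, $\varepsilon$ and $\gamma$ in [GPPX24] without changing the training procedure or the sampler.

**Barrier at $\sqrt d$.** Part 2 has no explicit dimension factor, but its assumption is stronger than A2. Under A2 alone, with classes of size $2^n$, every algorithm needs about $n\sqrt d\,\log(1/\gamma)/\varepsilon^2$ samples (Theorem 4.1). So the finite-class form of Theorem 1.2 is optimal up to polylogarithmic factors. The hard classes are not ReLU networks, and we do not claim that $\sqrt d$ is necessary for that particular class.

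**Measuring error along a trajectory.** The analysis of [GPPX24] replaces $L^2$ error by a quantile error at each time, and pays for a union bound over times. We instead add up the error along a trajectory and truncate once.

Let $v_k=e^{2t_k}-1$, and call the schedule *geometric with step $\kappa$* if $v_{k+1}=(1-\kappa)v_k$ for all $k$. For a fresh trajectory $(x_t)$ of (1), define
$$S(f)=\kappa\sum_{k<N}\sigma_{t_k}^2\|f_k(x_{t_k})-s_{t_k}(x_{t_k})\|^2,\qquad \mathcal E(f)=\mathbb E\min(1,S(f)).$$
This truncated error controls the sampler.

**Lemma 1.4.** *For a geometric schedule with $\kappa\le1/64$ and any score estimates $f$, the law $\hat q$ of the DDPM output satisfies*
$$\mathsf{TV}(\hat q,q_{t_N})\lesssim\mathbb E\min\big(1,\sqrt{S(f)}\big)+\kappa d(1+N\kappa)+\sqrt{(m_2^2+d)/v_0}.$$
*The first term is at most $\sqrt{\mathcal E(f)}$.*

Score matching controls the truncated error at a rate that does not depend on the dimension.

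**Lemma 1.5 (Main Lemma).** *For any $q_0$, any geometric schedule with $\kappa\le1/(64d)$, and any finite class $\mathcal H$, the minimizer of (3) satisfies*
$$\mathbb E\,\mathcal E(\hat s)\lesssim\frac{\log|\mathcal H|}m+\min_{f\in\mathcal H}\mathbb E\,S(f)+Ne^{-1/(64\kappa)}.$$

The last ingredient is Lemma C.1: for every distribution, approximate scores at $\widetilde O(\sqrt d\log\frac1\gamma)$ times yield approximate scores at all relevant times. Appendix D combines the three lemmas.

## 2 Related Work

**Training.** Block, Mroueh and Rakhlin [BMR20] gave bounds for the score matching minimizer in terms of Rademacher complexity. For ReLU networks, as worked out in [GPPX24], these are exponential in $D$ and polynomial in $1/\gamma$. The paper [GPPX24] removed both dependencies, and our truncation of the loss descends from its clipping argument.

Gaur et al. analyze stochastic gradient descent under Polyak–Łojasiewicz conditions. They obtain an $\varepsilon^{-4}$ bound that is exponential in the depth [GTK+26a], and an $\varepsilon^{-2}$ online bound that depends on optimization constants [GTK+26b]. Their work addresses optimization, which ours does not. Nonparametric results such as [OAS23, GJ26] do not assume A2, and need a number of samples exponential in the dimension.

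The closest result to Lemma 1.5 is due to Kumar, Nagaraj and Sarkar [KNS25]. They obtain a nearly dimension-free $L^2$ bound for a class shared across times, and they introduced the use of a martingale across noise levels for this purpose. They assume that the hypotheses are Lipschitz in space, regular in time, and have hypercontractive errors. Their bound grows with the squares of the Lipschitz and hypercontractivity constants. Lemma 1.5 needs none of these conditions. Its proof also draws on the likelihood interpretation of score matching [SDME21] and on the exponential-moment analysis of maximum likelihood [Zha06].

**Sampling.** With $L^2$-accurate scores, $\widetilde O(d/\varepsilon^2)$ steps suffice by [BDDD24], and $\widetilde O(d/\varepsilon)$ by [LY25], for fixed $\gamma$. Lemmas B.1 and B.2 are versions of these two discretization bounds, and the proof of Lemma B.2 follows the density comparison of [LY25]. We include short proofs for our schedule. The addition in Lemma 1.4 is that truncated error suffices.

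**Regularity in time.** Gao and Jiao [GJ26] show that the denoiser is analytic in the noise level at typical points by reweighting the posterior. Their constants depend on $d$ in an unspecified way. We use the same device, and center the exponent to get a radius of order $d^{-1/2}$. Polynomial approximation in time is used to design samplers in [GCS26, WH26].

**Lower bounds.** Xun and Price [XP26] use random codebooks to show that a sampler must query $\widetilde\Omega(\sqrt d)$ noise levels. Our hard instance rests on the same narrow transition window. We combine many windows in one distribution to bound the number of training samples.

## 3 Proof Overview

This section is informal. Full proofs are in the appendices.

### 3.1 Training

Let $\Delta_k$ be the error of a candidate at step $k$, scaled so that $S=\sum_k\|\Delta_k\|^2$. Its excess loss on one training example is
$$\sum_k\|\Delta_k\|^2+2\sum_k\langle\Delta_k,w_k\rangle,$$
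where $w_k$ is the scaled regression noise. All the $w_k$ depend on the same data point $y$. Bounding the cross terms one time at a time loses a factor of $d$.

**Passing to a trajectory.** Given $y$, the terms for different $k$ are independent, so the sum can be replaced by its conditional mean. That mean depends only on the law of each noisy point given $y$. We may therefore compute it with the noisy points placed on a single trajectory of (1).

**The martingale.** On a trajectory, $w_k$ plus independent Gaussian noise is the innovation of the reverse process. These innovations are martingale differences, and they are essentially $O(1)$-subgaussian when $\kappa\lesssim1/d$. So the cross term has size $\sqrt S$, with no dimension factor. This gives an exponential moment bound for each candidate, which we sum over a net.

### 3.2 Sampling

Let $\bar Q$ be the path law of DDPM with exact scores. Switching to estimated scores costs $O(\mathbb E_{\bar Q}\min(1,\sqrt S))$ in TV. The integrand is bounded, so we can pass from $\bar Q$ to the true path law at the price of a factor of two plus their KL divergence. No square root of the divergence appears. Hence $\kappa\approx\varepsilon/d$ is small enough.

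### 3.3 Interpolation

Fix a noisy point and multiply the inverse noise variance by $1+\zeta$. This reweights the posterior of the noise $z$ by $e^{-\zeta(\|z\|^2-d)/2}$. Since $\|z\|^2-d$ is typically of order $\sqrt d$, the weights stay close to one for complex $|\zeta|\ll1/\sqrt d$.

The score is therefore analytic on such a disc, and logarithmically many Chebyshev nodes determine it there. Each constant-factor range of noise levels needs about $\sqrt d$ discs. The interpolated class thus has metric entropy about $\sqrt d\,PD$, and the Main Lemma applies.

## 4 Hardness of Beating $\sqrt d$

**Theorem 4.1.** *There is a constant $c>0$ with the following property. Suppose that $\varepsilon\le c$, $\gamma\le c\varepsilon^2/d$, $0<\alpha\le\varepsilon^2$ and $\log(d/\alpha)\le cd$. Let $n\ge2$ be an integer with $n\sqrt d\log(1/\gamma)\le2^d$. Then there are classes $(\mathcal F_t)_{t>0}$ with $|\mathcal F_t|\le2^n$, and a family $\mathcal Q$ of distributions with $m_2^2\in[6d,841d]$, such that:*

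1. *For every $q_0\in\mathcal Q$ and $t>0$, some $\phi\in\mathcal F_t$ has $\sigma_t^2\,\mathbb E_{q_t}\|\phi-s_t\|^2\le\alpha$.*
2. *Any algorithm that, for every $q_0\in\mathcal Q$, returns an $(\varepsilon,\gamma)$-accurate distribution from $m$ samples with probability at least $2/3$ has*
$$m\ge c\,\frac{n\sqrt d\,\log(1/\gamma)}{\varepsilon^2\sqrt{\log(d/\alpha)}}.$$

For any $K$ prescribed times, the union of the classes $\mathcal F_t$ is a single class of size at most $K2^n$.

The building block is a mixture of two random codebooks with a slightly biased weight. At low noise the codebooks are well separated, and the score barely depends on the bias. At high noise they are indistinguishable, and again the score barely depends on the bias. The bias matters only in a window of relative width about $1/\sqrt d$.

We place $n$ biases in each of about $\sqrt d\log(1/\gamma)$ disjoint windows. Each score then essentially depends on only $n$ bits, but an accurate output must recover most of the bits of all the windows. Appendix E gives the proof.

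## 5 Conclusion and Future Work

For classes that approximate the score separately at each noise level, the sample complexity is $\sqrt d\,\log|\mathcal F|\,\log(1/\gamma)/\varepsilon^2$ up to polylogarithmic factors, in the parameter range of Theorem 4.1. Score matching with DDPM attains it.

Three questions remain. We do not know whether the factor $\sqrt d$ is needed for ReLU networks of polynomial size. We do not know whether the factor $d$ is tight for separately trained networks. Finally, like those of [GPPX24], our guarantees concern the empirical minimizer and say nothing about the cost of finding it.

## Appendix A. Sample Complexity to Achieve Small Truncated Error

**Notation for all appendices.** We rescale by $u=e^tx$ and index noise levels by $v=e^{2t}-1$. Put
$$p_v=q_0*\mathcal N(0,vI),\qquad g_v(u)=\mathbb E[z\mid y+\sqrt v z=u]=-\sqrt v\,\nabla\log p_v(u)=-\sigma_ts_t(e^{-t}u).$$
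Write $g_k=g_{v_k}$, and write $\|\cdot\|_v$ for the norm of $L^2(p_v)$.

We identify a score estimate $\phi$ at time $t$ with the map $u\mapsto-\sigma_t\phi(e^{-t}u)$, which estimates $g_v$. One training example then consists of $y$ and the points $u_k=y+\sqrt{v_k}z_k$. It contributes $\sum_k\|f_k(u_k)-z_k\|^2$ to (3). We write $\hat{\mathbb E}$ for the average over the $m$ examples. Minimizers are always chosen measurably.

The rescaled trajectory is $X_k=y+B_{v_k}$, for a Brownian motion $B$ independent of $y$. With $\Delta_k=\sqrt\kappa(f_k-g_k)$, we have $S(f)=\sum_k\|\Delta_k(X_k)\|^2$. Define
$$w_k(y,u)=\sqrt\kappa\Big(g_k(u)-\frac{u-y}{\sqrt{v_k}}\Big).$$
The Brownian bridge formula $B_{v_{k+1}}=(1-\kappa)B_{v_k}+\sqrt{\kappa(1-\kappa)v_k}\,\xi_k$ gives
$$X_{k+1}=X_k-\kappa\sqrt{v_k}\,g_k(X_k)+\sqrt{\kappa v_k}\,W_k,\qquad W_k=w_k(y,X_k)+\sqrt{1-\kappa}\,\xi_k .\tag{4}$$
Here $\xi_k\sim\mathcal N(0,I)$ is independent of $(y,X_0,\dots,X_k)$. The law of $y$ given $X_0,\dots,X_k$ depends only on $X_k$, and $w_k(y,X_k)$ has mean zero under this law.

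A finite set $\mathcal H'$ of tuples is a **$\tau$-net** of $\mathcal H$ if there are functions $\psi_k$ with $\|\psi_k\|_{v_k}\le\tau$ such that every $f\in\mathcal H$ has some $f'\in\mathcal H'$ with $\|f_k(u)-f_k'(u)\|\le\psi_k(u)$ for all $k$ and $u$.

**Lemma A.1 (Main Lemma, Quantitative Version).** *Consider a geometric schedule with $\kappa\le1/(64d)$, and let $\mathcal H'$ be a $\tau$-net of $\mathcal H$. The minimizer $\hat f$ of (3) satisfies*
$$\mathbb E\,\mathcal E(\hat f)\lesssim\frac{\log|\mathcal H'|}m+\inf_{f\in\mathcal H}\kappa\sum_{k<N}\|f_k-g_k\|_{v_k}^2+N\tau+Ne^{-1/(64\kappa)}.$$

Lemma 1.5 is the case $\mathcal H'=\mathcal H$ and $\tau=0$.

### A.1 An exponential moment for one hypothesis

Let $a_k$ be the projection of $\Delta_k$ onto the unit ball. For one training example, evaluate $\Delta_k$ and $a_k$ at $u_k$, and evaluate $w_k$ at $(y,u_k)$. Define
$$\ell_k=\|\Delta_k\|^2+2\langle\Delta_k,w_k\rangle,\qquad\tilde\ell_k=\|a_k\|^2+2\langle a_k,w_k\rangle,\qquad r_k=e^{2\|w_k\|}\,\mathbf 1\{\|w_k\|>1\}.$$
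Let $\ell(f)=\sum_k\ell_k$ and $\tilde\ell(f)=\sum_k\tilde\ell_k$. Since $\ell_k=\kappa(\|f_k-z_k\|^2-\|g_k-z_k\|^2)$, the estimator $\hat f$ minimizes $\hat{\mathbb E}\,\ell(f)$. Also $\mathbb E\,\ell(f)=\kappa\sum_k\|f_k-g_k\|^2_{v_k}$.

We first record two facts:
$$\tilde\ell_k\le\ell_k+r_k,\qquad\mathbb E\,r_k\le e^{-1/(64\kappa)}.\tag{5}$$

For the first, suppose $\|w_k\|\le1$. For every unit vector $\theta$, the map $s\mapsto s^2+2s\langle\theta,w_k\rangle$ is nondecreasing on $s\ge1$, so $\tilde\ell_k\le\ell_k$. If instead $\|w_k\|>1$, then $\ell_k\ge-\|w_k\|^2$ gives $\tilde\ell_k-\ell_k\le(1+\|w_k\|)^2\le r_k$.

For the second, let $\Gamma=\|g_k(u_k)-z_k\|^2$. Lemma F.1(i) and Cauchy–Schwarz give $\mathbb Ee^{\Gamma/16}\le2^{d/2}\le e^{1/(64\kappa)}$. When $\|w_k\|>1$, we have $\Gamma>1/\kappa$ and $2\|w_k\|\le2\kappa\Gamma\le\Gamma/32$. Hence $r_k\le e^{\Gamma/16-1/(32\kappa)}$, and the claim follows.

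**Lemma A.2.** *There is a nonnegative function $\Xi$ of one training example, with $\mathbb E\,\Xi\le3Ne^{-1/(64\kappa)}$, such that every tuple $f$ satisfies*
$$\mathbb E\exp\big(-\tilde\ell(f)/50-\Xi\big)\le\exp\big(-\mathcal E(f)/200\big).$$

*Proof.* Let $\lambda=1/50$ and $\bar r_k(u)=\mathbb E[r_k\mid u_k=u]$. Set
$$\Xi=\sum_k\big(r_k+\mathbb E[r_k+\bar r_k(u_k)\mid y]\big).$$
This does not depend on $f$, and (5) bounds its mean.

*Step 1: average over the training noise.* We claim that
$$e^{-\lambda\tilde\ell_k-r_k}\le1-\lambda\tilde\ell_k+9\lambda^2\|a_k\|^2+r_k.$$
If $\|w_k\|\le1$, then $|\tilde\ell_k|\le3\|a_k\|\le3$, and we use $e^{-x}\le1-x+x^2$ for $|x|\le1$. Otherwise $|\lambda\tilde\ell_k|\le r_k$, so the left side is at most $1$ and the right side is at least $1$.

The $u_k$ are independent given $y$. Multiplying the conditional expectations and using $1+x\le e^x$, we get
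$$\mathbb E\big[e^{-\lambda\tilde\ell(f)-\Xi}\mid y\big]\le\exp\sum_k\mathbb E\big[-(\lambda-9\lambda^2)\|a_k\|^2-2\lambda\langle a_k,w_k\rangle-\bar r_k(u_k)\,\big|\,y\big].$$

*Step 2: pass to a trajectory.* Each summand depends only on the law of $(y,u_k)$, which equals the law of $(y,X_k)$. So we may replace $u_k$ by $X_k$. We may then replace $w_k$ by $W_k$, because $\xi_k$ is centered and independent of $(y,X_k)$. Put
$$A=\sum_k\|a_k(X_k)\|^2,\qquad M=\sum_k\langle a_k(X_k),W_k\rangle,\qquad\bar r=\sum_k\bar r_k(X_k).$$
By the conditional Jensen inequality,
$$\mathbb E\,e^{-\lambda\tilde\ell(f)-\Xi}\le\mathbb E\exp\big(-(\lambda-9\lambda^2)A-2\lambda M-\bar r\big).\tag{6}$$

*Step 3: bound the martingale.* Let $\|\theta\|\le1$. We have $e^x\le1+x+\frac{x^2}2e^{|x|}$ and $\|w_k\|^2e^{\|w_k\|}\le e+r_k$. Since $w_k$ is conditionally centered,
$$\mathbb E\big[e^{\langle\theta,W_k\rangle}\mid X_0,\dots,X_k\big]\le e^{\|\theta\|^2/2}\Big(1+\frac{\|\theta\|^2}2\big(e+\bar r_k(X_k)\big)\Big)\le e^{2\|\theta\|^2+\bar r_k(X_k)}.$$
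By (4), $W_k$ is a function of $(X_k,X_{k+1})$. Taking $\theta=-4\lambda a_k(X_k)$ and conditioning successively gives
$$\mathbb E\exp(-4\lambda M-32\lambda^2A-\bar r)\le1.$$

The exponent in (6) is at most $\frac12(-4\lambda M-32\lambda^2A-\bar r)-(\lambda-25\lambda^2)A$, and $\lambda-25\lambda^2=\lambda/2$. By Cauchy–Schwarz, (6) is at most
$$\big(\mathbb E\,e^{-\lambda A}\big)^{1/2}\le\Big(1-\frac\lambda2\,\mathbb E\min(1,A)\Big)^{1/2}.$$
Finally $\min(1,A)=\min(1,S(f))$, so this is at most $e^{-\lambda\mathcal E(f)/4}$. ∎

### A.2 From one hypothesis to neural networks

*Proof of Lemma A.1.* The $m$ examples are independent, so Lemma A.2 gives
$$\mathbb E\max_{f\in\mathcal H'}\exp\Big(m\Big[\frac{\mathcal E(f)}{200}-\frac{\hat{\mathbb E}\,\tilde\ell(f)}{50}-\hat{\mathbb E}\,\Xi\Big]\Big)\le|\mathcal H'|.$$
By Jensen's inequality,
$$\mathbb E\max_{f\in\mathcal H'}\big[\mathcal E(f)-4\hat{\mathbb E}\,\tilde\ell(f)\big]\le200\Big(\frac{\log|\mathcal H'|}m+\mathbb E\,\Xi\Big).\tag{7}$$

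Projection is 1-Lipschitz. So replacing $f\in\mathcal H$ by its net point changes $\|a_k\|^2$ by at most $2\sqrt\kappa\,\psi_k$, and changes $\tilde\ell_k$ by at most $2\sqrt\kappa(1+\|w_k\|)\psi_k$. Neither bound depends on $f$. Both have mean at most $\tau$, since $\sqrt\kappa\le1/8$ and $\mathbb E\|w_k\|^2\le\kappa d\le1$. Thus (7) holds with a supremum over $\mathcal H$ after adding $5N\tau$ to its right side.

For any fixed $f\in\mathcal H$, (5) and the optimality of $\hat f$ give
$$\hat{\mathbb E}\,\tilde\ell(\hat f)\le\hat{\mathbb E}\,\ell(f)+\hat{\mathbb E}\sum_kr_k.$$
Taking expectations proves the lemma. ∎

We will use the following standard net for networks.

**Lemma A.3.** *For $\tau'\in(0,1)$, there is a set $\mathcal F'\subseteq\mathcal F$ with $\log|\mathcal F'|\lesssim PD\log(P\Theta)+P\log(1/\tau')$ such that every $\phi\in\mathcal F$ has some $\phi'\in\mathcal F'$ with $\|\phi(x)-\phi'(x)\|\le\tau'(1+\|x\|)$ for all $x$.*

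*Proof.* Let $\Gamma=2P\Theta$. Every weight matrix and bias has norm at most $P\Theta$, so the output $o_l$ of layer $l$ satisfies $1+\|o_l\|\le\Gamma^l(1+\|x\|)$. If each parameter moves by at most $\delta$ within $[-\Theta,\Theta]$, then
$$\|o_l-o_l'\|\le\Gamma\|o_{l-1}-o_{l-1}'\|+P\delta\,\Gamma^{l-1}(1+\|x\|).$$
By induction, $\|o_l-o_l'\|\le l\,\Gamma^l\delta(1+\|x\|)$. Take a parameter grid of spacing $\delta=\tau'/(D\Gamma^D)$. ∎

## Appendix B. Sampling with Small Truncated Error

In rescaled coordinates, (2) starts from $\mathcal N(0,(1+v_0)I)$ and reads
$$U_{k+1}=U_k-c_k\kappa\sqrt{v_k}\,f_k(U_k)+\sqrt{\kappa v_k}\,\xi_k,\qquad c_k=\frac2{1+e^{-h_k}}.\tag{8}$$
Since $e^{-h_k}\ge e^{-2h_k}=\frac{1+v_{k+1}}{1+v_k}\ge1-\kappa$, we have $1\le c_k\le1+\kappa$. We compare three Markov chains, all started from $p_{v_0}$:

- $Q$ is the law of the true trajectory $(X_0,\dots,X_N)$.
- $\bar Q$ is the law of (8) run with the exact functions $g_k$.
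- $\hat Q$ is the law of (8) run with the estimates $f_k$.

Let $\Sigma_k(u)=\operatorname{Cov}(z\mid y+\sqrt{v_k}z=u)$ and $\mu_k=\mathbb E\operatorname{tr}\Sigma_k(X_k)\in[0,d]$. Consider the mutual information
$$I_k=I(y;X_{k+1}\mid X_k)=I(y;X_{k+1})-I(y;X_k).$$
By (4), given $X_k$, the vector $W_k$ has mean zero and covariance $\kappa\Sigma_k+(1-\kappa)I$. Its conditional differential entropy is
$$\mathsf h(W_k\mid X_k)=\tfrac d2\log\big(2\pi e(1-\kappa)\big)+I_k.\tag{9}$$
We have
$$\kappa\mu_{k+1}\le2I_k\le\mathbb E\log\det\Big(I+\frac\kappa{1-\kappa}\Sigma_k(X_k)\Big).\tag{10}$$
The left inequality follows from Fact F.2, which gives $2I_k\ge(v_{k+1}^{-1}-v_k^{-1})\,v_{k+1}\mu_{k+1}$. The right one follows from (9), because Gaussians maximize entropy for a given covariance.

**Lemma B.1.** $\mathsf{KL}(Q\,\|\,\bar Q)\le\kappa d(1+N\kappa)$.

*Proof.* Under $\bar Q$, the increment $W_k$ defined by the first equation in (4) has conditional law $\mathcal N(-(c_k-1)\sqrt\kappa\,g_k,I)$. So step $k$ contributes
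$$-\mathsf h(W_k\mid X_k)+\tfrac d2\log2\pi+\tfrac12\Big(\kappa\mu_k+(1-\kappa)d+(c_k-1)^2\kappa\|g_k\|_{v_k}^2\Big)$$
to the chain rule. By (9) and (10), this is at most
$$\tfrac\kappa2(\mu_k-\mu_{k+1})-\tfrac d2\big(\kappa+\log(1-\kappa)\big)+\tfrac12\kappa^3d\le\tfrac\kappa2(\mu_k-\mu_{k+1})+\kappa^2d.$$
Sum over $k$. ∎

**Lemma B.2.** *The last marginal of $\bar Q$ is within $O(\kappa d(1+N\kappa))$ of $p_{v_N}$ in TV.*

*Proof.* We show that one exact-score step started from $p_{v_k}$ ends within $\kappa(\mu_k-\mu_{k+1})+O(\kappa^2d)$ of $p_{v_{k+1}}$. The lemma then follows from data processing and the triangle inequality.

Rescale so that $v_k=1$. Write $g=g_k$, $\Sigma=\Sigma_k$, $b=c_k\kappa$ and $\beta=b/(1-b)$. The step applies $T(u)=u-bg(u)$ and then adds $\mathcal N(0,\kappa I)$. Since $(1-b)^2=1-2\kappa+O(\kappa^2)$, Lemma F.1(iii) bounds its error by
$$\mathsf{TV}(T_\#p_1,p_{1-2\kappa})\le\mathsf{TV}(T_\#p_1,p_{(1-b)^2})+O(\sqrt d\,\kappa^2).$$

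We have $\nabla g=I-\Sigma$, so $\nabla T=(1-b)(I+\beta\Sigma)\succeq(1-b)I$. Thus $T$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism of $\mathbb R^d$.

Given $u$, the noise $z$ has mean $g(u)$ and covariance $\Sigma(u)$. By Jensen's inequality,
$$\frac{p_{(1-b)^2}(Tu)}{p_1(u)}=(1-b)^{-d}\,\mathbb E\Big[\exp\Big(\frac{\|z\|^2}2-\frac{\|z-bg(u)\|^2}{2(1-b)^2}\Big)\,\Big|\,u\Big]\ge(1-b)^{-d}e^{-(\beta+\beta^2/2)\operatorname{tr}\Sigma(u)}.$$
Therefore $p_{(1-b)^2}(Tu)\det\nabla T(u)\ge p_1(u)e^{-\Gamma(u)}$, where
$$\Gamma=(\beta+\beta^2/2)\operatorname{tr}\Sigma-\log\det(I+\beta\Sigma)\ge0.$$
A change of variables gives $\mathsf{TV}(T_\#p_1,p_{(1-b)^2})\le\mathbb E_{p_1}[1-e^{-\Gamma}]\le\mathbb E_{p_1}\Gamma$.

Finally, $\frac\kappa{1-\kappa}\le\beta=\kappa+O(\kappa^2)$. So (10) gives $\mathbb E_{p_1}\Gamma\le\kappa(\mu_k-\mu_{k+1})+O(\kappa^2d)$. ∎

**Lemma B.3.** *Viewing $S=S(f)$ as a function of the path, $\mathsf{TV}(\bar Q,\hat Q)\lesssim\mathbb E_{\bar Q}\min(1,\sqrt S)$.*

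*Proof.* Work under $\bar Q$. The likelihood ratio is $d\hat Q/d\bar Q=e^{M-V/2}$, where
$$M=-\sum_kc_k\langle\Delta_k(U_k),\xi_k\rangle,\qquad V=\sum_kc_k^2\|\Delta_k(U_k)\|^2\le4S.$$
Hence
$$\mathsf{TV}(\bar Q,\hat Q)=\mathbb E(1-e^{M-V/2})_+\le\mathbb E\min(1,|M|)+\mathbb E\min(1,V).$$

We bound the first term by Lenglart's stopping argument. Fix $x>0$, and keep the $k$-th term of $M$ only if $\sum_{j\le k}c_j^2\|\Delta_j(U_j)\|^2\le x^2$. This event is determined before $\xi_k$ is drawn. The resulting martingale has second moment at most $\mathbb E\min(V,x^2)$, and it equals $M$ when $V\le x^2$. By Chebyshev's inequality,
$$\Pr[|M|>x]\le\Pr[V>x^2]+\mathbb E\min(1,V/x^2).$$
Integrating over $x\in(0,1)$ gives $\mathbb E\min(1,|M|)\le3\,\mathbb E\min(1,\sqrt V)$. ∎

*Proof of Lemma 1.4.* Let $\varphi=\min(1,\sqrt S)$. We use $\bar q\le2q+2(\sqrt{\bar q}-\sqrt q)^2$ for the two path densities, together with $\int(\sqrt{\bar q}-\sqrt q)^2\le\mathsf{KL}(Q\|\bar Q)$. This gives
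$$\mathbb E_{\bar Q}\varphi\le2\,\mathbb E_Q\varphi+2\,\mathsf{KL}(Q\|\bar Q).$$
By Lemmas B.1–B.3, the last marginal of $\hat Q$ is within $O(\mathbb E_Q\varphi+\kappa d(1+N\kappa))$ of $p_{v_N}$.

The actual sampler differs from $\hat Q$ only in its initial law. By convexity of KL,
$$\mathsf{KL}\big(p_{v_0}\,\|\,\mathcal N(0,(1+v_0)I)\big)\le\frac{m_2^2}{2(1+v_0)}+\frac d2\log\Big(1+\frac1{v_0}\Big)\le\frac{m_2^2+d}{2v_0}.$$
Pinsker's inequality finishes the proof. ∎

## Appendix C. Interpolating the Score in Time

Fix an integer $L\ge3$ and let $r=1/(8L\sqrt d)$. The *window* centered at $\bar v$ is the set of noise levels $\{\bar v/(1+\zeta):\zeta\in[-r/5,r/5]\}$. Its *anchors* are
$$\nu_j=\frac{\bar v}{1+\zeta_j},\qquad\zeta_j=\frac r5\cos\frac{(2j-1)\pi}{2L},\qquad j=1,\dots,L.$$
Let $\omega_1,\dots,\omega_L$ be the Lagrange basis polynomials for the nodes $\zeta_j$. Let $\operatorname{clip}$ be the projection onto the ball of radius $B_*=5\sqrt{dL}$. Given maps $F_1,\dots,F_L$ and a level $v=\bar v/(1+\zeta)$ in the window, define
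$$\mathcal I_v[F](u)=\operatorname{clip}\Big(\sum_{j=1}^L\omega_j(\zeta)F_j(u)\Big).$$

**The interpolated class.** Each window has length at least $2r/5$ in $\log v$. Cover $[v_N,v_0]$ with as few windows as possible, and fix for each $v_k$ a window containing it. The total number of anchors is
$$K\lesssim\sqrt d\,L^2\big(1+\log(v_0/v_N)\big).\tag{11}$$
An anchor $\nu$ corresponds to the anchor time $t=\frac12\log(1+\nu)$. A hypothesis chooses one $\phi\in\mathcal F$ for each anchor, converts it to $F(u)=-\sigma_t\phi(e^{-t}u)$, and sets $f_k=\mathcal I_{v_k}[F]$ using the anchors in the window of $v_k$.

**Lemma C.1.** *For every $q_0$, all maps $F_1,\dots,F_L$, and every $v$ in the window,*
$$\|\mathcal I_v[F]-g_v\|_v^2\lesssim\log^2L\cdot\max_j\|F_j-g_{\nu_j}\|_{\nu_j}^2+dL\,e^{-L/4}.$$

*Proof.* Rescale so that $\bar v=1$. Let $u=y+z$, $Y=(\|z\|^2-d)/2$ and $\Phi_u(\zeta)=\mathbb E[e^{-\zeta Y}\mid u]$. For $v=1/(1+\zeta)$, Bayes' rule gives
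$$\frac{p_v(u)}{p_1(u)}=\big((1+\zeta)e^{-\zeta}\big)^{d/2}\,\Phi_u(\zeta),\qquad g_v(u)=\sqrt{1+\zeta}\;\frac{\mathbb E[ze^{-\zeta Y}\mid u]}{\Phi_u(\zeta)}.\tag{12}$$
For real $|\zeta|\le r$, the factor $((1+\zeta)e^{-\zeta})^{d/2}$ lies in $[e^{-d\zeta^2/2},1]\subseteq[0.99,1]$.

*A typical set.* Let
$$G=\big\{u:\mathbb E[e^{|Y|/(2\sqrt d)}\mid u]\le e^L\big\}.$$
Lemma F.1(ii) and Markov's inequality give $p_1(G^c)\le3e^{-L}$. For $u\in G$, Jensen's inequality gives
$$\mathbb E[e^{r|Y|}\mid u]\le e^{1/4},\qquad\mathbb E[e^{2r|Y|}\mid u]\le e^{1/2},\qquad\mathbb E[\|z\|^2\mid u]\le d+4\sqrt dL\le5dL.$$

*Analyticity.* Fix $u\in G$. Both conditional expectations in (12) are holomorphic on $|\zeta|<1/(2\sqrt d)$. For complex $|\zeta|\le r$, we have $|\Phi_u(\zeta)-1|\le e^{1/4}-1<0.3$. So the formula for $g_v(u)$ defines a holomorphic function $\mathbf g(\zeta)$ on a neighborhood of this disc. By Cauchy–Schwarz, on the disc,
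$$\|\mathbf g(\zeta)\|\le\sqrt{1+r}\;e^{1/4}\sqrt{5dL}\,/\,0.7\le B_*.$$
For $\zeta\in[-r/5,r/5]$, Hermite's remainder formula now gives
$$\Big\|g_v(u)-\sum_j\omega_j(\zeta)g_{\nu_j}(u)\Big\|=\Big\|\frac1{2\pi i}\oint_{|s|=r}\frac{\mathbf g(s)}{s-\zeta}\prod_j\frac{\zeta-\zeta_j}{s-\zeta_j}\,ds\Big\|\le2B_*2^{-L}.$$

*Error on $G$.* Clipping is 1-Lipschitz and fixes $g_v(u)$ for $u\in G$. So on $G$,
$$\|\mathcal I_v[F]-g_v\|\le\sum_j|\omega_j(\zeta)|\,\|F_j-g_{\nu_j}\|+2B_*2^{-L}.$$
By (12), the density of every level in the window lies between $0.69\,p_1$ and $1.3\,p_1$ on $G$. In particular $p_v\le2p_{\nu_j}$ there. By Minkowski's inequality and Fact F.3, the set $G$ contributes $O(\log^2L\cdot\max_j\|F_j-g_{\nu_j}\|^2_{\nu_j}+dL\,4^{-L})$.

*Error off $G$.* By (12), Cauchy–Schwarz and Lemma F.1(ii),
$$p_v(G^c)\le\mathbb E[\mathbf 1_{G^c}(u)e^{-\zeta Y}]\le\big(3e^{-L}e^{2d\zeta^2}\big)^{1/2}\le2e^{-L/2}.$$
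We have $\|\mathcal I_v[F]\|\le B_*$ and $\mathbb E_{p_v}\|g_v\|^4\le3d^2$. By Cauchy–Schwarz again, $G^c$ contributes $O(dL\,e^{-L/4})$. ∎

## Appendix D. End-to-End Sample Complexity

Use the geometric schedule with
$$v_0=R/\varepsilon^2,\qquad\kappa=\frac\varepsilon{640\,d\Lambda},\qquad N=\min\Big\{k:v_k\le\frac{\gamma^2}{2R^2}\Big\}.$$
Then $N\kappa\le4\Lambda$ and $N\lesssim d\Lambda^2/\varepsilon$. Take $L=\lceil40\log(d\Lambda/\varepsilon)\rceil$, so that $L\lesssim\Lambda$. By (11), $K\lesssim\sqrt d\,L^2\Lambda$.

For networks, put
$$\mathcal C=PD\log(P\Theta)+P\log(R\Lambda/\varepsilon).$$
For finite classes, put $\mathcal C=\max_t\log(2|\mathcal F_t|)$.

**Theorem D.1 (Main Theorem, Quantitative Version).** *Assume A1, and let $\alpha\le\varepsilon^2/\Lambda^2$. Then $W_2(q_{t_N},q_0)\le\gamma m_2$. Moreover, $\mathbb E\,\mathsf{TV}(\hat q,q_{t_N})\lesssim\varepsilon$ in each of the following cases.*

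- *(a) Interpolated networks are used, A2 holds, and $m\ge K\mathcal C/\varepsilon^2$.*
- *(b) Separate networks are used, A2 holds, and $m\ge d\Lambda^2\mathcal C/\varepsilon^2$.*
- *(c) One time-conditioned network is used, a single $\phi\in\mathcal F$ meets the bound in A2 at all $t_k$ with $k<N$, and $m\ge\mathcal C/\varepsilon^2$.*

Theorems 1.2 and 1.3 follow by replacing $\varepsilon$ with a small constant multiple of itself and applying Markov's inequality.

*Proof.* Coupling $y$ with $e^{-t_N}y+\sigma_{t_N}z$ gives
$$W_2^2(q_{t_N},q_0)\le v_N(m_2^2+d)\le\gamma^2/R\le\gamma^2m_2^2.$$
The last two terms in Lemma 1.4 are $O(\varepsilon)$. It remains to show that
$$\mathbb E\min\Big(1,\sqrt{S(\hat f)}\Big)\lesssim\varepsilon,\tag{13}$$
where the expectation covers both the training data and the fresh trajectory.

*Nets.* Let $\tau=\varepsilon^3/(d\Lambda^2)$. Then $N\tau\lesssim\varepsilon^2$, and $Ne^{-1/(64\kappa)}\le Ne^{-10\Lambda}\lesssim\varepsilon^2$.

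A network used at level $v_k$ receives the spatial input $u/\sqrt{1+\nu}$ for some $\nu\ge v_k/2$. Under $p_{v_k}$, this input has second moment at most $m_2^2+2d\le3R$. The time input in (c) is $O(\Lambda)$, and the interpolation weights in (a) have absolute sum $O(\log L)$.

So Lemma A.3, with $\tau'$ a small constant times $\tau/(\Lambda\sqrt R)$, gives $\tau$-nets of logarithmic size $O(\mathcal C)$ per network. A finite class is its own net.

*Case (a).* Choose at each anchor the function given by A2. By Lemmas A.1 and C.1,
$$\mathbb E\,\mathcal E(\hat f)\lesssim\frac{K\mathcal C}m+\Lambda\big(\alpha\log^2L+dL\,e^{-L/4}\big)+\varepsilon^2\lesssim\varepsilon^2.$$
Jensen's inequality gives (13).

*Case (b).* Each $\hat f_k$ minimizes its own term of (3). So we may apply Lemma A.1 to a one-step schedule that starts at $v_k$ and has step $\rho=1/(640(d+\Lambda))$. With $E_k=\|\hat f_k(X_k)-g_k(X_k)\|^2$, this gives
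$$\mathbb E\min(1,\rho E_k)\lesssim\frac{\mathcal C}m+\rho\alpha+\tau+e^{-10\Lambda}\lesssim\frac{\varepsilon^2}{d\Lambda^2}.$$
Since $S=\kappa\sum_kE_k$, we have pointwise
$$\min(1,\sqrt S)\le\sum_k\mathbf 1\{\rho E_k>1\}+\Big(\frac\kappa\rho\sum_k\min(1,\rho E_k)\Big)^{1/2}.$$
The first sum has mean $O(N\varepsilon^2/(d\Lambda^2))=O(\varepsilon)$. The quantity under the square root has mean $O(\Lambda(d+\Lambda)\varepsilon^2/(d\Lambda^2))=O(\varepsilon^2)$. This gives (13).

*Case (c).* Lemma A.1 gives $\mathbb E\,\mathcal E(\hat f)\lesssim\mathcal C/m+\Lambda\alpha+\varepsilon^2\lesssim\varepsilon^2$, and (13) follows as in case (a). ∎

## Appendix E. Proof of the Lower Bound

For a distribution $\mu$, write $\mu_v=\mu*\mathcal N(0,vI)$. The next lemma combines the classical arguments for threshold decoding [Fei54] and soft covering [HV93].

**Lemma E.1.** *Let $d\ge2$, $w\in(0,1]$ and $\beta=e^{-dw^2/2048}$. There are distributions $\mu^+$ and $\mu^-$, supported in the ball of radius $3\sqrt d$, such that*
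$$\mathsf{TV}(\mu_v^+,\mu_v^-)\ge1-36\beta\ \text{ for }v\le e^{-w},\qquad\mathsf{TV}(\mu_v^+,\mu_v^-)\le36\beta\ \text{ for }v\ge e^{w}.$$

*Proof.* Let $M_0=2^{d/2}$ and $M=\lceil M_0\rceil$. Let $\mu^+$ and $\mu^-$ be uniform on two independent codebooks, each made of $M$ independent standard Gaussian points. By data processing, it suffices to treat $v=e^{\pm w}$.

Let $\imath(y,u)$ be the log ratio of the densities of $\mathcal N(y,vI)$ and $\mathcal N(0,(1+v)I)$ at $u$:
$$\imath(y,u)=\frac d2\log\Big(1+\frac1v\Big)-\frac{\|u-y\|^2}{2v}+\frac{\|u\|^2}{2(1+v)}.$$
For every $u$ we have $\mathbb E_{y\sim\mathcal N(0,I)}e^{\imath(y,u)}=1$.

Put $s=dw/16$. When $y\sim\mathcal N(0,I)$ and $u=y+\sqrt vz$, each of the two quadratic terms is distributed as $\chi^2_d/2$. By Lemma F.1(ii) and a Chernoff bound, $\imath$ is then within $s$ of $\frac d2\log(1+1/v)$, except with probability at most $4e^{-s^2/(8d)}=4\beta$.

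The derivative of $x\mapsto\frac12\log(1+e^x)$ is at least $1/8$ on $[-1,1]$. So $\frac d2\log(1+1/v)$ is at least $\log M_0+2s$ at $v=e^{-w}$, and at most $\log M_0-2s$ at $v=e^w$.

*Low noise.* Let $v=e^{-w}$. Let $\mathcal D$ be the set of $u$ such that $\imath(y,u)\ge\log M_0+s$ for some codeword $y$ of $\mu^+$. Then $\mathbb E\,\mu_v^+(\mathcal D^c)\le4\beta$. Independence of the codebooks and Markov's inequality give $\mathbb E\,\mu_v^-(\mathcal D)\le Me^{-s}/M_0\le2\beta$. Hence $\mathbb E[1-\mathsf{TV}(\mu_v^+,\mu_v^-)]\le6\beta$.

*High noise.* Let $v=e^w$. For either codebook $\{y_a\}$, the $L^1$ distance from its smoothed law to $\mathcal N(0,(1+v)I)$ is
$$\mathbb E_{u\sim\mathcal N(0,(1+v)I)}\Big|\frac1M\sum_ae^{\imath(y_a,u)}-1\Big|.$$
Split each term according to whether $\imath>\log M_0-s$, and center both parts given $u$. By a change of measure, the upper part contributes at most $2\cdot4\beta$ in expectation. The average of the lower parts has variance at most $M_0e^{-s}/M$, so it contributes at most $e^{-s/2}\le\beta$. Hence $\mathbb E\,\mathsf{TV}(\mu_v^+,\mu_v^-)\le9\beta$.

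By Markov's inequality, each of the two claimed bounds fails with probability at most $1/4$. By Lemma F.1(i), some codeword has norm above $3\sqrt d$ with probability at most $2M\cdot2^{d/2}e^{-9d/4}<1/4$. So a suitable pair of codebooks exists. ∎

*Proof of Theorem 4.1.* Let $\delta=(c_1\alpha/d^2)^3$ for a small constant $c_1$, and define $w$ by $36e^{-dw^2/2048}=\delta$. If $c$ is small enough, then $d^{-1/2}\le w\le1/5$ and $e^{-d}\le\delta\le\varepsilon/2$. Put
$$J=\Big\lfloor\frac{\log(1/\gamma)}{5w}\Big\rfloor\ge1,\qquad\eta=60\varepsilon\le\frac12.$$

**The family.** We have $Jn\le2^d$. By a volume argument, the ball of radius $26\sqrt d$ contains points $c_{ji}$, for $j\le J$ and $i\le n$, at pairwise distance at least $13\sqrt d$. Let $\mu_{ji}^\pm$ be the law of $c_{ji}+e^{-2wj}y$, where $y\sim\mu^\pm$ comes from Lemma E.1. For $b\in\{-1,0,1\}^{J\times n}$, define
$$q^b=\frac1{Jn}\sum_{j,i}\Big(\frac{1+\eta b_{ji}}2\mu_{ji}^++\frac{1-\eta b_{ji}}2\mu_{ji}^-\Big).$$
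Let $\mathcal Q$ consist of the $q^b$ with all entries of $b$ equal to $\pm1$.

The support lies in the ball of radius $29\sqrt d$, and at most one center has norm below $6.5\sqrt d$. So $m_2^2\in[6d,841d]$. The component weights of any two $q^b$ are within a factor $3$ of each other, which lets us change $b$ in a nonnegative expectation at constant cost.

At noise level $v$, call row $j$ *resolved* if $v\le e^{-4wj-w}$, *merged* if $v\ge e^{-4wj+2w}$, and *active* otherwise. At most one row is active. Let $\mathcal F_t$ consist of the time-$t$ scores of those $q^b$ for which $b$ is $\pm1$ on the active row and zero elsewhere. Then $|\mathcal F_t|\le2^n$.

To prove part 1, fix $v$ and $q^b\in\mathcal Q$. Let $b'$ be $b$ with the merged rows set to zero, and let $b''$ be $b'$ with the resolved rows set to zero. Write $p,p',p''$ and $g,g',g''$ for the corresponding densities $p_v$ and maps $g_v$. The score corresponding to $g''$ lies in $\mathcal F_t$.

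**Merged rows.** Let $v_1=ve^{-w}$. By Lemma E.1, $\|q^b_{v_1}-q^{b'}_{v_1}\|_{L^1}\le\delta$. Convolving with $\mathcal N(0,(v-v_1)I)$ gives
$$\int|p-p'|\le\delta,\qquad\sqrt v\int\|\nabla(p-p')\|\le\delta\sqrt{\frac{vd}{v-v_1}}\lesssim\delta d.$$
We have $p\,(g-g')=-\sqrt v\,\nabla(p-p')-(p-p')g'$. Since $|p-p'|\le2p'$, Cauchy–Schwarz gives $\int|p-p'|\,\|g'\|\le\sqrt{2d\delta}$. So $\mathbb E_p\|g-g'\|\lesssim d\sqrt\delta$.

Lemma F.1(i) gives $\mathbb E_p\|g-g'\|^4\lesssim d^2$. By Hölder's inequality,
$$\mathbb E_p\|g-g'\|^2\lesssim(d\sqrt\delta)^{2/3}(d^2)^{1/3}\le d^2\delta^{1/3}.$$

**Resolved rows.** If no row is resolved, then $g'=g''$. Otherwise $v\le1$. Label a draw from component $(j,i,\pm)$ by $A=(j,i,\pm)$ if row $j$ is resolved, and by $A=(j,i)$ if not.

The label can be decoded from $u=y+\sqrt vz$ with error probability at most $e^{-d}+\delta\le2\delta$. Indeed, the nearest center is correct whenever $\|z\|\le3\sqrt d$, and Lemma E.1 supplies a test for the sign. This decoder does not depend on $b$.

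The law of $(y,z)$ given $A$ is the same under $b'$ and $b''$. Hence so is $\Psi(u,A)=\mathbb E[z\mid u,A]$. Under either law, let $A^*$ be a conditionally independent copy of $A$ given $u$. Then $\Pr[A\ne A^*]\le4\delta$. By Cauchy–Schwarz and Lemma F.1(i),
$$\mathbb E\big\|\Psi(u,A)-\mathbb E[z\mid u]\big\|^2=\tfrac12\,\mathbb E\|\Psi(u,A)-\Psi(u,A^*)\|^2\lesssim d\sqrt\delta.$$
So $g'$ and $g''$ are both close to $\Psi$, and $\mathbb E_p\|g'-g''\|^2\lesssim d\sqrt\delta$.

Altogether $\mathbb E_p\|g-g''\|^2\lesssim d^2\delta^{1/3}=c_1\alpha$. For small $c_1$, this proves part 1.

**Recovering the bits.** At level $v=\gamma$ every row is resolved. Suppose $\hat q$ is $(\varepsilon,\gamma)$-accurate for $q^b$. By Lemma F.1(iii),
$$\mathsf{TV}(\hat q_\gamma,q^b_\gamma)\le\varepsilon+\gamma m_2/\sqrt\gamma\le2\varepsilon.$$
Let $\hat\pi$ be the law of the decoded label when $u\sim\hat q_\gamma$. It is within $2\varepsilon+2\delta\le3\varepsilon$ in TV of the component weights of $q^b$.

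Estimate $b_{ji}$ by the sign of $\hat\pi(j,i,+)-\hat\pi(j,i,-)$. Each wrong sign adds at least $\eta/(Jn)$ to an $\ell_1$ distance that is at most $6\varepsilon$. So at most a tenth of the signs are wrong. An algorithm that succeeds with probability $2/3$ therefore yields an estimator whose expected fraction of wrong signs is at most $0.4$.

We finish with Assouad's argument. Flipping one sign of $b$ changes $q^b$ by at most
$$\frac\eta{Jn}\log\frac{1+\eta}{1-\eta}\le\frac{4\eta^2}{Jn}$$
in KL divergence. For uniformly random signs, Pinsker's inequality shows that any estimator errs on each sign with probability at least $\frac12\big(1-\sqrt{2m\eta^2/(Jn)}\big)$. Thus $m\ge Jn/(50\eta^2)$.

Since $J\ge\log(1/\gamma)/(10w)$ and $w\lesssim\sqrt{\log(d/\alpha)/d}$, part 2 follows. ∎

## Appendix F. Utility Results

**Lemma F.1.** *Let $z\sim\mathcal N(0,I_d)$ and $Y=(\|z\|^2-d)/2$.*

- *(i) If $\bar z$ is $z$ or any conditional expectation of $z$, then $\mathbb E\|\bar z\|^2\le d$, $\mathbb E\|\bar z\|^4\le3d^2$ and $\mathbb Ee^{\|\bar z\|^2/4}\le2^{d/2}$.*
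- *(ii) For $|\theta|\le1/2$, we have $\mathbb Ee^{\theta Y}\le e^{d\theta^2/2}$.*
- *(iii) For any distributions $\mu$ and $\mu'$, we have $\mathsf{TV}(\mu_v,\mu'_v)\le W_2(\mu,\mu')/\sqrt v$. For $v,v'\in[1/2,1]$, we have $\mathsf{TV}(\mu_v,\mu_{v'})\lesssim\sqrt d\,|v-v'|$.*

*Proof.* Part (i) follows from the moments of $\chi^2_d$ and Jensen's inequality. For (ii), $\log\mathbb Ee^{\theta Y}=-\frac d2(\theta+\log(1-\theta))\le d\theta^2/2$. For (iii), apply Pinsker's inequality to pairs of Gaussians and use joint convexity of TV. ∎

**Fact F.2 (I-MMSE formula [GSV05]).** *If $\mathbb E\|y\|^2<\infty$ and $z$ is an independent standard Gaussian, then*
$$\frac{d}{ds}I(y;\sqrt s\,y+z)=\frac12\,\mathbb E\big\|y-\mathbb E[y\mid\sqrt s\,y+z]\big\|^2,$$
*and the right side is nonincreasing in $s$.*

**Fact F.3 (Lebesgue constant [Riv74]).** *The Lagrange basis polynomials $\omega_1,\dots,\omega_L$ for the $L$ Chebyshev nodes of an interval satisfy $\sum_j|\omega_j|\le1+\frac2\pi\log L$ on that interval.*
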